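# A short proof of quadratic variance growth for path-space particle estimates in strongly mixing state space models

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a state space model whose transition density lies within a factor $\lambda$ of a fixed positive density, and whose observation density is bounded above and away from zero. Poyiadjis, Doucet and Singh proved that, for $\lambda$ close enough to one, the bootstrap filter estimates the smoothed sum of a bounded nondegenerate function of the state with an asymptotic variance that grows at least quadratically in time. We give a short proof that is valid for every $\lambda$. Starting from the standard variance formula for multinomial resampling, it conditions on every second state and uses no forgetting or covariance estimates. Under the same assumptions on the model, the argument extends to auxiliary particle filters with bounded weights and to a bounded function of two successive states, for which growth is at least quadratic unless the sum telescopes.

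*Some key words*: Additive functional; Asymptotic variance; Conditional independence; Particle method; Path degeneracy; State space model.

## 1. Introduction

Likelihood inference for a state space model calls for conditional expectations of sums along the hidden trajectory, the score being the leading example. Let $\{X_n\}$ be a hidden Markov chain on $\mathcal X$, and let the observations $\{Y_n\}$ be conditionally independent given the chain, with

$$X_1\sim\mu(\cdot),\qquad X_{n+1}\mid(X_n=x)\sim f(\cdot\mid x),\qquad Y_n\mid(X_n=x)\sim g(\cdot\mid x). \tag{1}$$

Here $\mu$, $f$ and $g$ are densities with respect to fixed dominating measures. The model parameter is held fixed and suppressed, as is the dependence of most quantities on the data. We write $z_{i:j}=(z_i,\ldots,z_j)$, use $p$ for any density derived from (1), and take all functions to be measurable.

The quantity to be estimated is

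$$I_n=\int S(x_{1:n})\,p(x_{1:n}\mid y_{1:n})\,dx_{1:n},\qquad S(x_{1:n})=\sum_{i=1}^n\varphi(x_i). \tag{2}$$

A particle filter supplies $N$ weighted paths, and hence the estimate

$$\hat I_n=\sum_{j=1}^N W_n^{(j)}S(X_{1:n}^{(j)}). \tag{3}$$

Repeated resampling makes these paths share their early portions, and $\hat I_n$ deteriorates as $n$ increases. Poyiadjis et al. (2011, Theorem 1) quantified the effect: under strong mixing, the asymptotic variance of $N^{1/2}(\hat I_n-I_n)$ is at least of order $n^2$. Their proof expands a squared sum and controls the cross terms through the forward and backward forgetting properties of the smoother. It then requires the diagonal terms to dominate, which confines the mixing constant $\lambda$ to a neighbourhood of one. For independent hidden states, exact quadratic formulae are given by Del Moral et al. (2010a, §2; 2010b, §3). For dependent states, the original proof is the only one we know.

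We show in §2 that the cross terms can be avoided altogether. Once every second state is fixed, the remaining states are independent and their variances simply add. This gives the theorem for all $\lambda$, with explicit constants. In §3 the same argument is applied to other proposals and to functions of two successive states.

The conditioning device is not new. The conditional independence of alternate sites underlies the coding method of Besag (1974). Closest to our use of it, Dolgopyat & Sarig (2023) condition on regularly spaced states to bound from below the variance of additive functionals of uniformly elliptic Markov chains. Earlier bounds of that kind, proved by other methods, are due to Dobrushin (1956), Sethuraman & Varadhan (2005) and Peligrad (2012). None of these results is invoked here. Our contribution is to observe that, in the variance formula of a particle filter, the same conditioning also freezes the importance weight and the whole contribution of the future, so that neither has to be estimated.

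## 2. Asymptotic variance of the path-space estimate

### 2·1. *The bootstrap filter and its central limit theorem*

The bootstrap filter (Gordon et al., 1993) begins with $N$ independent draws $X_1^{(j)}$ from $\mu$ and weights $W_1^{(j)}\propto g(y_1\mid X_1^{(j)})$. Weights are always normalized to sum to one. At each time $k>1$ two steps are performed.

**Algorithm 1.** *Bootstrap filter on path space.*

*Step* 1. Resample the paths $X_{1:k-1}^{(j)}$ multinomially, with probabilities $W_{k-1}^{(j)}$.

*Step* 2. Extend each resampled path by an independent draw $X_k^{(j)}\sim f(\cdot\mid X_{k-1}^{(j)})$, and set $W_k^{(j)}\propto g(y_k\mid X_k^{(j)})$.

This is the filter selected by condition (11) of Poyiadjis et al. (2011), since the factor $h_\theta(y_n)$ in that condition cancels on normalization.

The only result we import is the central limit theorem that identifies the asymptotic variance (Chopin, 2004, Theorem 1 and equation (9); Del Moral, 2004, Ch. 9). Let $\pi_k$ be a probability density on $\mathcal X^k$ for $k=1,\ldots,n$. Suppose that $N$ particles are drawn independently from a density $\eta_1$. At time $k$ they are weighted in proportion to $\pi_k/\eta_k$ and, if $k<n$, resampled multinomially and extended by a transition density $m_{k+1}$, where

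$$\eta_{k+1}(x_{1:k+1})=\pi_k(x_{1:k})\,m_{k+1}(x_{k+1}\mid x_k).$$

If $S$ and the ratios $\pi_k/\eta_k$ are bounded, and $I_n=E_{\pi_n}(S)$, then $N^{1/2}(\hat I_n-I_n)$ converges in distribution to $\mathcal N(0,\sigma_n^2)$ as $N\to\infty$, where

$$\sigma_n^2=\sum_{k=1}^nV_k,\qquad V_k=\int\frac{\pi_n(x_{1:k})^2}{\eta_k(x_{1:k})}\,\bigl\{E_{\pi_n}(S\mid x_{1:k})-I_n\bigr\}^2\,dx_{1:k} \tag{4}$$

and $\pi_n(x_{1:k})$ denotes a marginal density of $\pi_n$. Chopin's operator expression reduces to (4) because $(\pi_k/\eta_k)\prod_{j=k+1}^n(m_j\pi_j/\eta_j)=\pi_n/\eta_k$.

For Algorithm 1,

$$\pi_k=p(x_{1:k}\mid y_{1:k}),\qquad \eta_k=p(x_{1:k}\mid y_{1:k-1}),\qquad \pi_k/\eta_k\propto g(y_k\mid x_k).$$

In this case (4) is the formula from which Poyiadjis et al. (2011) also start. It holds without any mixing assumption and does not by itself determine the growth in $n$.

### 2·2. *The quadratic lower bound*

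THEOREM 1. *Suppose that, for a strictly positive probability density $\kappa$ on $\mathcal X$ and constants $1\leqslant\lambda<\infty$ and $0<g_-\leqslant g_+<\infty$,*

$$\lambda^{-1}\kappa(x')\leqslant f(x'\mid x)\leqslant\lambda\kappa(x'),\qquad g_-\leqslant g(y\mid x)\leqslant g_+ \tag{5}$$

*for all $x$, $x'$ and $y$. Let $\varphi$ be bounded with $\mathrm{var}_\kappa\{\varphi(X)\}>0$, and put $\epsilon=\lambda^{-3}g_-/g_+$. Then, for every initial density $\mu$, every $n\geqslant1$ and every $y_{1:n}$, the asymptotic variance of $N^{1/2}(\hat I_n-I_n)$ under Algorithm 1 satisfies*

$$\sigma_n^2\geqslant\frac{\epsilon}{4}\,\mathrm{var}_\kappa\{\varphi(X)\}\,n(n-3). \tag{6}$$

The proof is given in the Appendix. The bound has the form $c_2n^2+c_1n+c_0$, with $c_2=\epsilon\,\mathrm{var}_\kappa\{\varphi(X)\}/4>0$, $c_1=-3c_2$ and $c_0=0$. It therefore contains Theorem 1 of Poyiadjis et al. (2011), with their interval $[1,\bar\lambda)$ enlarged to $[1,\infty)$. If (5) holds uniformly in a model parameter, so does (6).

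The order $n^2$ cannot be improved. When $\lambda=1$, $\mu=\kappa$ and $g$ is constant, (4) gives $\sigma_n^2=\mathrm{var}_\kappa\{\varphi(X)\}\,n(n+1)/2$, as in Del Moral et al. (2010a, §2). This is asymptotically twice the right-hand side of (6).

## 3. Application to other proposals and to functions of two states

Poyiadjis et al. (2011) remark, without proof, that their theorem extends to other proposals and to functions of two successive states. They do not say what should then replace the condition $\mathrm{var}_\kappa\{\varphi(X)\}>0$. We give a precise version here; it is not needed for Theorem 1.

The auxiliary particle filter (Pitt & Shephard, 1999) is specified by a positive function $q(x',y\mid x)=q(x'\mid y,x)\,q(y\mid x)$, whose first factor is a probability density in $x'$. It starts as Algorithm 1 does. At time $k>1$ it resamples multinomially with probabilities proportional to $W_{k-1}^{(j)}q(y_k\mid X_{k-1}^{(j)})$, extends the paths using $q(\cdot\mid y_k,X_{k-1}^{(j)})$, and weights them in proportion to

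$$g(y_k\mid x_k)\,f(x_k\mid x_{k-1})\,/\,q(x_k,y_k\mid x_{k-1}). \tag{7}$$

Suppose that, for each $k$, both (7) and $q(y_k\mid\cdot)$ are bounded. As observed by Johansen & Doucet (2008), this filter has the form described in §2·1, with $\pi_k\propto p(x_{1:k}\mid y_{1:k})\,q(y_{k+1}\mid x_k)$ for $k<n$ and $\pi_n=p(x_{1:n}\mid y_{1:n})$. Hence (4) holds, with $\eta_1=\mu$ and

$$\eta_k(x_{1:k})\propto p(x_{1:k-1}\mid y_{1:k-1})\,q(x_k,y_k\mid x_{k-1})\qquad(k>1). \tag{8}$$

In (2) and (3), now take $S(x_{1:n})=\sum_{i=2}^n\varphi_i(x_{i-1},x_i)$, and define

$$D_i(a,b)=\mathrm{var}_\kappa\{\varphi_i(a,X)+\varphi_{i+1}(X,b)\},\qquad\Gamma_i=\iint D_i(a,b)\,\kappa(a)\kappa(b)\,da\,db.$$

The $\Gamma_i$ are analogues of the structure constants of Dolgopyat & Sarig (2023), who also identify telescoping sums as the obstruction to variance growth for Markov chains.

THEOREM 2. *Assume (5), and suppose that each $\varphi_i$, each weight function (7) and each $q(y_k\mid\cdot)$ is bounded. Then the asymptotic variance of the auxiliary particle filter satisfies*

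$$\sigma_n^2\geqslant\frac{\epsilon^3}{2}\sum_{i=3}^{n-3}(n-i-2)\,\Gamma_i. \tag{9}$$

*If all the $\varphi_i$ equal one function $\varphi$, so that the $\Gamma_i$ have a common value $\Gamma$, then $\sigma_n^2\geqslant\epsilon^3\Gamma(n-4)(n-5)/4$ for $n\geqslant5$. Moreover, $\Gamma=0$ if and only if*

$$\varphi(x,x')=c+\psi(x)-\psi(x') \tag{10}$$

*almost everywhere, for a constant $c$ and a bounded function $\psi$. In that case $\sigma_n^2=\mathcal O(n)$ for Algorithm 1.*

Theorem 2 is also proved in the Appendix. By (10), it is not enough for a function of two states to have positive variance.

A term depending on $x_1$ alone may be absorbed into $\varphi_2$, which does not enter (9). The sum in (2) is therefore covered, with $\Gamma_i=\mathrm{var}_\kappa\{\varphi(X)\}$. By Fisher's identity, so is any component of the score for which the corresponding derivatives of $\log\mu$, $\log f$ and $\log g$ are bounded. Its asymptotic variance grows at least quadratically whenever the $\Gamma_i$ are bounded away from zero.

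## Appendix

Fix $k\leqslant n$, and let $E_k$ and $\mathrm{var}_k$ refer to $X_{1:k}\sim\eta_k$. For Algorithm 1,

$$\eta_k(x_{1:k})\propto\mu(x_1)\prod_{i=1}^{k-1}g(y_i\mid x_i)\,f(x_{i+1}\mid x_i).$$

Let $J\subseteq\{2,\ldots,k-1\}$ contain no two consecutive integers, and let $\mathcal G_J$ be the $\sigma$-field generated by the coordinates of $X_{1:k}$ outside $J$. No factor of $\eta_k$ involves two coordinates in $J$. Given $\mathcal G_J$, the $X_i$ $(i\in J)$ are therefore independent, with densities

$$r_i(x)=\frac{f(x\mid X_{i-1})\,g(y_i\mid x)\,f(X_{i+1}\mid x)}{\int f(z\mid X_{i-1})\,g(y_i\mid z)\,f(X_{i+1}\mid z)\,dz}\geqslant\frac{\lambda^{-1}\kappa(x)\,g_-\,\lambda^{-1}\kappa(X_{i+1})}{g_+\,\lambda\,\kappa(X_{i+1})}=\epsilon\kappa(x), \tag{A1}$$

by (5) and $\int f(z\mid X_{i-1})\,dz=1$. Consequently, for any bounded function $h$,

$$\mathrm{var}_{r_i}\{h(X)\}=\min_c\int\{h(x)-c\}^2r_i(x)\,dx\geqslant\epsilon\,\mathrm{var}_\kappa\{h(X)\}. \tag{A2}$$

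*Proof of Theorem* 1. By Bayes' rule and the Markov property, the two ingredients of $V_k$ in (4) are

$$w=\frac{\pi_n(X_{1:k})}{\eta_k(X_{1:k})}=\frac{p(y_{k:n}\mid X_k)}{p(y_{k:n}\mid y_{1:k-1})},\qquad T=E_{\pi_n}(S\mid X_{1:k})-I_n=\sum_{i=1}^{k-1}\varphi(X_i)+u(X_k),$$

where $u(x)=E_{\pi_n}\{\sum_{i=k}^n\varphi(X_i)\mid X_k=x\}-I_n$. Thus $V_k=E_k(w^2T^2)$. Since $w$ is a ratio of probability densities, $E_k(w^2)\geqslant\{E_k(w)\}^2=1$.

Take $J$ to be the even integers in $\{2,\ldots,k-1\}$, so that $|J|\geqslant(k-2)/2$. Both $w$ and $T-\sum_{i\in J}\varphi(X_i)$ are $\mathcal G_J$-measurable. By conditional independence and (A2),

$$E_k(T^2\mid\mathcal G_J)\geqslant\mathrm{var}_k(T\mid\mathcal G_J)=\sum_{i\in J}\mathrm{var}_{r_i}\{\varphi(X)\}\geqslant|J|\,\epsilon\,\mathrm{var}_\kappa\{\varphi(X)\}.$$

Multiplying by $w^2$ and taking expectations gives $V_k\geqslant|J|\,\epsilon\,\mathrm{var}_\kappa\{\varphi(X)\}$. Since $\sum_{k=1}^n(k-2)/2=n(n-3)/4$, this proves (6). $\square$

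*Proof of Theorem* 2. Let $6\leqslant k\leqslant n$. The density (8) differs from that of Algorithm 1 only by a factor depending on $(x_{k-1},x_k)$. The conditional independence, (A1) and (A2) therefore remain valid for $J\subseteq\{2,\ldots,k-2\}$. Again $V_k=E_k(w^2T^2)$ and $E_k(w^2)\geqslant1$, where now

$$w\propto\frac{f(X_k\mid X_{k-1})\,p(y_{k:n}\mid X_k)}{q(X_k,y_k\mid X_{k-1})},\qquad T=\sum_{i=2}^k\varphi_i(X_{i-1},X_i)+u(X_k)$$

for some bounded function $u$. In particular, $w$ is $\mathcal G_J$-measurable for every such $J$.

Let $J$ consist of the even, or of the odd, members of $\{3,\ldots,k-3\}$. Up to a $\mathcal G_J$-measurable term, $T$ is the sum over $i\in J$ of the conditionally independent variables $\varphi_i(X_{i-1},X_i)+\varphi_{i+1}(X_i,X_{i+1})$. Hence, by (A2),

$$V_k\geqslant\epsilon\sum_{i\in J}E_k\{w^2D_i(X_{i-1},X_{i+1})\}.$$

In the $i$th summand, condition on $\mathcal G_{\{i-1,i+1\}}$. As $D_i\geqslant0$, conditional independence and (A1) show that this summand is at least $\epsilon^2\Gamma_iE_k(w^2)\geqslant\epsilon^2\Gamma_i$. Averaging over the two choices of $J$ yields

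$$V_k\geqslant\frac{\epsilon^3}{2}\sum_{i=3}^{k-3}\Gamma_i.$$

Summing over $k$, and using $V_k\geqslant0$ for $k<6$, gives (9). The bound for constant $\Gamma$ follows from $\sum_{i=3}^{n-3}(n-i-2)=(n-4)(n-5)/2$.

Suppose that $\Gamma=0$, and put $\psi(a)=\int\varphi(a,z)\kappa(z)\,dz$. Then, for almost every $(a,x,b)$,

$$\varphi(a,x)+\varphi(x,b)=\psi(a)+\int\varphi(z,b)\kappa(z)\,dz.$$

Integrating against $\kappa(b)\,db$ gives (10), with $c=\iint\varphi(z,b)\kappa(z)\kappa(b)\,dz\,db$. Conversely, (10) makes $\varphi(a,x)+\varphi(x,b)$ almost everywhere free of $x$, so $\Gamma=0$.

Finally, under (10), $S=(n-1)c+\psi(x_1)-\psi(x_n)$ almost everywhere, whence $|T|\leqslant4\sup|\psi|$ almost surely for every $k\leqslant n$. For Algorithm 1, $w$ is proportional to $p(y_{k:n}\mid X_k)$, and

$$p(y_{k:n}\mid x)=g(y_k\mid x)\int f(x'\mid x)\,p(y_{k+1:n}\mid x')\,dx',$$

the integral being one when $k=n$. By (5), this function of $x$ varies by a factor of at most $\lambda^2g_+/g_-$. Since $E_k(w)=1$, it follows that $E_k(w^2)\leqslant\sup w\leqslant\lambda^2g_+/g_-$. Therefore $\sigma_n^2\leqslant16\lambda^2(g_+/g_-)(\sup|\psi|)^2\,n$. $\square$

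## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems (with Discussion). *J. R. Statist. Soc.* B **36**, 192–236.

Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32**, 2385–411.

Del Moral, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer.

Del Moral, P., Doucet, A. & Singh, S. S. (2010a). A backward particle interpretation of Feynman–Kac formulae. *ESAIM Math. Model. Numer. Anal.* **44**, 947–75. arXiv:0908.2556.

Del Moral, P., Doucet, A. & Singh, S. S. (2010b). Forward smoothing using sequential Monte Carlo. Technical Report CUED/F-INFENG/TR 638, University of Cambridge. arXiv:1012.5390.

Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I, II. *Theory Prob. Applic.* **1**, 65–80, 329–83.

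Dolgopyat, D. & Sarig, O. (2023). *Local Limit Theorems for Inhomogeneous Markov Chains*. Lecture Notes in Mathematics 2331. Cham: Springer. arXiv:2109.05560.

Gordon, N. J., Salmond, D. J. & Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc.* F **140**, 107–13.

Johansen, A. M. & Doucet, A. (2008). A note on auxiliary particle filters. *Statist. Prob. Lett.* **78**, 1498–504.

Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. *Prob. Theory Rel. Fields* **154**, 409–28.

Pitt, M. K. & Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *J. Am. Statist. Assoc.* **94**, 590–9.

Poyiadjis, G., Doucet, A. & Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika* **98**, 65–80.

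Sethuraman, S. & Varadhan, S. R. S. (2005). A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electron. J. Prob.* **10**, 1221–35.
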